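# Event-Triggered Bayesian Optimization on Finite Domains with an Arbitrary Unknown Temporal Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study time-varying Bayesian optimization on $K$ points under a separable, unit-variance Gaussian prior with a positive definite spatial kernel. The temporal kernel is unknown and arbitrary: it need not be stationary, Markovian or smooth. We construct a single event-triggered algorithm and bound its expected regret through the covering numbers of the time axis. For a fixed spatial kernel, the bound is minimax optimal up to logarithms among temporal kernels with comparable covering numbers. For independent points and a total variation budget $1\le V\le T$, the minimax regret over $T$ steps is $\min\{T,\,KV+V^{2/3}T^{1/3}\}$ up to logarithms, whether or not the temporal kernel is known. Compared with the rate $(KV)^{1/3}T^{2/3}$ for arbitrary reward sequences, the exponents of $V$ and $T$ are exchanged and the size of the domain enters only an additive term.

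## 1 Introduction

Bayesian optimization (BO) uses a Gaussian process prior to decide where to evaluate an unknown objective (Srinivas et al., 2010). An algorithm is judged by its regret, the value it loses relative to the best decision. If the objective moves, the prior must also say how it moves. Most Bayesian guarantees for time-varying BO (TVBO) take this description as given, usually as the Markov model of Bogunovic et al. (2016) with a known rate of change.

Brunzema et al. (2025) proposed to do without it. Their algorithm ET-GP-UCB uses a static model and discards its data when an observation contradicts that model. It performs well on temperature records and on sudden changes, which the Markov model does not describe. Their regret bound, however, assumes the Markov model with bounds on the rate. It also holds for all reset times in a prescribed range, so it gives the trigger no credit. They leave an analysis of the trigger open, and note that it sees the objective only where it is queried.

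This raises a basic question: can monitoring at the query replace a temporal model altogether? We show that on finite domains it can, once it is supplemented by rare checks of other points. Under a separable prior, a change that reorders the best points usually also moves the value of the point being exploited. This signal costs no regret to observe, and it remains useful under arbitrary dependence over time. We contribute:

*(i)* An event-triggered algorithm with a regret bound for every temporal kernel, on finite domains with a positive definite spatial kernel;

*(ii)* A lower bound that, for a fixed spatial kernel, matches up to logarithms for every profile of temporal covering numbers;

*(iii)* The minimax regret in $K$, $V$ and $T$, up to logarithms, for independent points under variation budgets of every order $q\ge1$.

## 2 Problem Setting

Let $\mathbb X$ be a set of $K\ge2$ points and let $T\ge2$. At each step $t\in\{1,\dots,T\}$, a possibly randomized algorithm selects $x_t\in\mathbb X$ and receives a noisy value of the objective $f_t$.

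**Assumption 1.** The observation is $y_t=f_t(x_t)+w_t$, where the $w_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of $f$.

**Assumption 2.** The objective is a centered Gaussian process with
$$\mathbb E[f_s(x)f_t(x')]=c(s,t)\,k(x,x'),\qquad c(t,t)=k(x,x)=1 .$$

**Remark 1.** The temporal kernel $c$ may be any $T\times T$ correlation matrix. This includes smooth, rough, periodic, abrupt and recurring changes. It also includes the Markov model
$$f_t=\sqrt{1-\varepsilon_t}\,f_{t-1}+\sqrt{\varepsilon_t}\,g_t,\qquad f_1,g_2,g_3,\ldots\ \text{i.i.d. }\mathcal{GP}(0,k),\tag{1}$$
with any deterministic rates $\varepsilon_t\in[0,1]$.

**Assumption 3.** The matrix $\mathbf K=[k(x,x')]$ satisfies $\mathbf K\succeq\lambda\mathbf I$ for some $\lambda>0$.

Independent points have $\lambda=1$. For squared exponential and Matérn kernels on $\mathbb R^d$, $\lambda$ is bounded below in terms of the minimal spacing of the points, regardless of their number (Wendland, 2005, Chapter 12).

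**Definition 1.** With $x_t^*=\arg\max_x f_t(x)$, set $r_t=f_t(x_t^*)-f_t(x_t)$ and $R_T=\sum_{t\le T}r_t$.

Expectations include the prior. We measure change by $d(s,t)=\sqrt{2-2c(s,t)}$, the standard deviation of $f_s(x)-f_t(x)$.

**Definition 2.** The *covering number* $J_c(\eta)$ is the least number of intervals of $d$-diameter at most $\eta$ that partition $\{1,\dots,T\}$. The *$q$-variation* $V_q(c)$ is the maximum of $\sum_i d(t_i,t_{i+1})^q$ over increasing sequences of steps.

The usual total variation $\sum_t\|f_{t+1}-f_t\|_\infty$ has expectation $V_1(c)\,\mathbb E\|f_1\|_\infty$.

Throughout, $L=\lceil\ln(KT)\rceil$. The symbol $\lesssim$ hides a factor $CL^C$, where $C$ depends only on $\lambda$ and $\sigma$, and on $q$ where it appears. Likewise, $\tilde\Theta$ denotes $\lesssim$ in both directions.

**Problem Statement.** We seek one algorithm that receives $\mathbb X$, $T$, $\lambda$ and $\sigma$ but nothing about $c$. Its regret should be as small as that of an algorithm designed for the covering numbers of $c$.

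## 3 Related Work and Background

**Time-Varying Bayesian Optimization.** Consider model (1) with constant rate $\varepsilon$ and the squared exponential kernel on a convex domain. Up to logarithms, Bogunovic et al. (2016) obtain regret $\varepsilon^{1/6}$ per step with a known rate, and prove a lower bound of order $\varepsilon$. Mandl and Kekkonen (2026) improve the upper bound to $\varepsilon^{1/4}$. Bardou and Thiran (2025) study which known temporal kernels permit vanishing regret. Ziomek et al. (2024) allow an unknown prior from a given list of candidates. We need no such list, but we restrict the domain to be finite.

**Event Triggers and Global Changes.** Monitoring only the queried point is the idea of Brunzema et al. (2025). In multi-armed bandits, Mukherjee and Maillard (2019) and Komiyama et al. (2024) avoid forced exploration by assuming that all arms change together. The distribution-free bounds of Komiyama et al. keep the usual exponents for abrupt and gradual change. In our model a change can be arbitrarily small at the monitored point, and the same invisible change can recur many times.

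**Non-Stationary Multi-Armed Bandits.** For arbitrary bounded reward sequences of total variation $V$, the minimax regret is $(KV)^{1/3}T^{2/3}$ up to logarithms (Besbes et al., 2014). Randomly scheduled re-exploration attains it without knowledge of $V$ (Chen et al., 2019; Wei and Luo, 2021; Suk and Kpotufe, 2022), following the work of Auer et al. (2019) on switching rewards. For Hölder exponent $1/q$, the optimal dependence on the horizon is $T^{(q+1)/(q+2)}$ (Suk, 2024).

Priors are known to give faster rates because near ties are rare. Lai (1987) shows this for static bandits. Slivkins and Upfal (2008) obtain regret per step nearly linear in the volatility for reflected random walks with known volatilities.

**Techniques.** We use comparisons of window averages (Bifet and Gavaldà, 2007), sampling inversely to squared gaps (Gupta et al., 2019), and the random re-exploration cited above. Lemma 2(a) is a winner-gap estimate in the spirit of Beier and Vöcking (2006). Theorem 2 builds on the hidden-window argument of Garivier and Moulines (2011). The main new step is Lemma 5, which controls undetected changes without any independence over time.

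## 4 Regret Bounds for Arbitrary Temporal Kernels

The relevant complexity of a temporal kernel is
$$\Phi_T(c)=\sup_{0<\eta\le1}\ \min\Big\{T\eta^2,\ T^{1/3}\big(\eta J_c(\eta)\big)^{2/3}\Big\}.\tag{2}$$
We first give bounds in terms of $\Phi_T$ and then derive scaling laws. The algorithm follows in Section 5.

**Theorem 1.** *Let Assumptions 1–3 hold. For every temporal kernel $c$, Algorithm 1 satisfies*
$$\mathbb E R_T\lesssim K J_c(\eta_0)+\Phi_T(c),$$
*where $\eta_0<1$ equals $L^{-3/2}$ times a positive constant depending only on $\lambda$ and $\sigma$.*

**Sketch of proof.** A change of size $\eta$ alters the maximizer with probability about $\eta$, and then costs about $\eta$ per step. It stays invisible at the exploited point for $\ell$ steps with probability about $1/(\eta\sqrt\ell)$. If the competitors are rechecked every $N$ steps, the expected cost of the change is therefore about $\eta\sqrt N$. Each check has polylogarithmic expected cost, and balancing $T/N$ against $J_c(\eta)\,\eta\sqrt N$ gives (2).

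The algorithm must find $N$ at every scale from the changes it happens to see. Missed changes can be perfectly correlated, so they cannot be counted one at a time. We instead show that all missed changes in a stretch of time are explained by one pair of windows, and bound the probability that this pair is invisible. Appendix B contains the full proof. $\square$

**Theorem 2.** *Fix $\mathbb X$, $k$ and $\sigma$ as in Assumptions 1–3. There is $\kappa>0$, depending only on these, with the following property. For every $T$, every temporal kernel $c$ and every algorithm, there is a temporal kernel $c'$ with $J_{c'}(\eta)\le2J_c(\eta)$ for all $\eta$ under which*
$$\mathbb E R_T\ge\kappa\,\Phi_T(c).$$

Since $J_c\le T$, we have $J_c(\eta_0)\le\eta_0^{-2}\Phi_T(c)$. For a fixed spatial kernel, the minimax regret over $\{c':J_{c'}\le2J_c\}$ is thus $\Phi_T(c)$ up to logarithms. One algorithm attains it for all $c$ simultaneously.

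**Corollary 1.** *Let Assumptions 1–3 hold, $q\ge1$ and $1\le V\le T$. If $V_q(c)\le V$, Algorithm 1 satisfies*
$$\mathbb E R_T\lesssim \min\big\{T,\ KV+V^{2/(q+2)}\,T^{q/(q+2)}\big\}.\tag{3}$$
*If $\mathbf K=\mathbf I$, the minimax regret over $\{c:V_q(c)\le V\}$ is $\tilde\Theta$ of the right-hand side, even for algorithms that are told $c$.*

**Corollary 2.** *Let Assumptions 1 and 3 hold, and let $f$ follow (1) with $k(x,x)=1$. With $\bar\varepsilon=T^{-1}\sum_{t\ge2}\varepsilon_t$, Algorithm 1 satisfies*
$$\mathbb E R_T\lesssim K+T^{1/3}+T\big(K\bar\varepsilon+\sqrt{\bar\varepsilon}\big).$$
*For a known constant rate $\varepsilon$, every algorithm has $\mathbb ER_T\ge\frac12\sqrt{\lambda/\pi}\,\min\{1,\sigma\}\,T\sqrt\varepsilon$. The bounds match up to logarithms when $K\le\varepsilon^{-1/2}$ and $T\ge1/\varepsilon$.*

Three consequences stand out. *(i)* For total variation, the rate $V^{1/3}T^{2/3}$ becomes $V^{2/3}T^{1/3}$, so the regret per step is squared. *(ii)* Apart from logarithms, the size of the domain is paid for only once per large change. *(iii)* In the minimax sense of Corollary 1, knowing the temporal kernel is worth at most logarithmic factors.

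The rarity of near ties does not explain (3) by itself. The gain requires access to the level of the observations, which is what an event trigger monitors.

**Proposition 1.** *Fix $\mathbb X$, $k$ and $\sigma$ as in Theorem 2, but let $y_t=f_t(x_t)+o_t+w_t$, where the unknown offsets $o_t$ are common to all points and may depend on $f$. There is $\kappa>0$ such that, for every algorithm and $2\le V\le T$, some offsets and some $c$ with $V_1(c)\le V$ give $\mathbb ER_T\ge\kappa\sqrt{VT}$.*

Theorem 2, the corollaries and the proposition are proved in Appendix C.

## 5 A Graded Event Trigger for TVBO

A *window* is a dyadic interval $\{i2^r+1,\dots,(i+1)2^r\}\subset\{1,\dots,T\}$. Single steps are windows, and every interval contains a window of at least a quarter of its length. Write $f_I$ for the average of $f_t$ over $I$. Set
$$m=\min\{K,4L\},\quad B=3(1+\sigma)\sqrt L,\quad b=64BL,\quad h=\frac{\sqrt{\lambda/L}}{10},\quad \delta_0=\frac{h\sqrt\lambda}{1300B},\quad \eta_0=\frac{\delta_0}B.$$
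Let $n_0$ be the least power of two with $\beta:=n_0\delta_0^2\ge(400b)^2m$. Put $\delta_j=2^{-j}\delta_0$ and $n_j=\beta/\delta_j^2$. The *levels* are the integers $j\ge0$ with $n_j\le T$.

The algorithm draws $x_t$ from a distribution $p_t$. With $p_I(x)=\min_{t\in I}p_t(x)$, define
$$\hat f_I(x)=\frac1{|I|}\sum_{t\in I}\frac{y_t\mathbf 1\{x_t=x\}}{p_t(x)},\qquad \rho_I(x)=\frac b{\sqrt{|I|p_I(x)}}.$$
Let $C_I(x)$ be the closed interval with center $\hat f_I(x)$ and radius $\rho_I(x)$ if $|I|p_I(x)\ge1$, and $C_I(x)=\mathbb R$ otherwise.

**Lemma 1.** *With probability $1-O(T^{-2})$, $|\hat f_I(x)-f_I(x)|\le\rho_I(x)/2$ for all $x$ and all windows $I$ with $|I|p_I(x)\ge1$.*

**Definition 3 (Test function).** Let $\psi(\tau,t)$ be the largest distance between $C_I(x)$ and $C_{I'}(x)$, over all $x$ and all windows $I,I'\subset[\tau,t]$.

Thus $\psi$ is the size of the largest change certified since step $\tau$. The response depends on this size. Any certified change starts a new *block*, in which comparisons begin afresh. A change above $\delta_j$ also raises the frequency of checks at accuracy $\delta_j$. Only a change above $\delta_0$ starts a new *phase* and a new search of the whole domain.

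**Algorithm 1 (Graded event-triggered BO).** Fix any set $\mathbb X_0$ of $m$ points. Draw independent uniform variables $U_I\in[0,1]$, one for each window.

*Start of a phase.* Let $\tau_{\rm ph}$ be the current step. *Survey* the domain by querying uniformly on $\mathbb X$ until the phase contains a complete window $I^\circ$ with $|I^\circ|\ge Kn_0$. Let $\mathbb A$ consist of $\mathbb X_0$ and the $m$ points with the largest $\hat f_{I^\circ}$. Set the block start $\tau$ and all level starts $\tau_j$ to the next step.

*At each further step $t$ of the phase:*

1. Set the ages $A_t=t-\tau+1$ and $A_t^j=t-\tau_j+1$.
2. For $x\in\mathbb A$, let $[\underline f_t(x),\overline f_t(x)]$ be the intersection of $C_I(x)$ over windows $I\subset[\tau,t-1]$, or $\mathbb R$ if there are none. Choose a *leader* $z_t\in\arg\max_{\mathbb A}\underline f_t$, and set
$$\hat\Delta_t(x)=\min\big\{\delta_0,\ (\underline f_t(z_t)-\overline f_t(x))_+\big\}.$$
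3. For each level $j$, if a window $I$ of length $n_j$ begins at $t$, *mark* it when $U_I\le8L(n_j/A_t^j)^{2/3}$.
4. Let $N_t$ be the minimum of $A_t$ and the lengths of the marked windows containing $t$. Set $\theta_t=\sqrt{\beta/N_t}$ and $e_t(x)=\max\{\theta_t,\hat\Delta_t(x)\}$.
5. Query $x\in\mathbb A\setminus\{z_t\}$ with probability $\theta_t^2/(2m\,e_t(x)^2)$, and $z_t$ with the remaining probability.
6. Evaluate the triggers:
   - If $\psi(\tau,t)>0$, set $\tau=t+1$.
   - For each level with $\psi(\tau_j,t)>\delta_j$, set $\tau_j=\tau=t+1$.
   - If $\psi(\tau_{\rm ph},t)>\delta_0$, start a new phase at step $t+1$.

The first trigger keeps the intersections in line 2 nonempty. Hence $\hat\Delta_t(z_t)=0$, and $\hat\Delta_t(x)$ is nondecreasing within a block. Since $|\mathbb A|\le2m$,
$$\frac{\theta_t^2}{2m\,e_t(x)^2}\le p_t(x)\le\frac{\theta_t^2}{e_t(x)^2}\qquad(x\in\mathbb A).\tag{4}$$

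## 6 Conclusion and Future Work

On a finite domain with a separable, spatially nondegenerate Gaussian prior, event triggers and rare checks can take the place of a temporal model. For a fixed spatial kernel, the resulting regret is minimax optimal up to logarithms for every profile of covering numbers.

The results are theoretical, and the constants in Algorithm 1 are far too conservative for direct use. The bounds deteriorate as $\lambda\to0$, so they do not extend to continuous domains by discretization. Finding the analogue of $\Phi_T$ for such domains, and for non-separable priors, is a natural next step.

# Supplementary Material

## A Proof of Lemma 1 and Gaussian Estimates

Choose unit vectors $a_t\in\mathbb R^T$ with $\langle a_s,a_t\rangle=c(s,t)$, so that $d(s,t)=\|a_s-a_t\|$. We can write $f_t(x)=\langle G(x),a_t\rangle$, where the $T$ coordinates of $G$ are i.i.d. $\mathcal N(0,\mathbf K)$. Let $a_I$ be the average of $a_t$ over $I$, and set
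$$\Delta_t(x)=f_t(x_t^*)-f_t(x),\qquad\gamma_t=\min_{x\ne x_t^*}\Delta_t(x).$$
Ties have probability zero. For a standard normal $\xi$ and an interval $D$ of length $\omega$, the lower bound $1/(1+\zeta)$ on the Mills ratio at $\zeta\ge0$ gives
$$\mathbb P(\xi>\zeta,\ \xi\in D)\le\omega(1+\zeta_+)\,\mathbb P(\xi>\zeta).\tag{5}$$
Distinguishing $\zeta\le u$ from $\zeta>u$, we obtain for all $u>0$ and $\zeta\in[-\infty,\infty]$
$$\mathbb P(\xi>\zeta,\ \xi\in D)\le\omega\big[(1+u)\mathbb P(\xi>\zeta)+e^{-u^2/2}\big].\tag{6}$$

**Lemma 2.** *Fix a step $s$.*

*(a) $\mathbb P(\gamma_s\le\delta)\le\delta(2+\sqrt{2L})/\sqrt\lambda$ for all $\delta>0$. Hence $\mathbb E[1/(\delta+\gamma_s)]\lesssim1$ for $\delta\ge1/T$.*

*(b) Let $\mathbb S$ be the set of the $m$ best points of $f_s$. Let $v\in\mathbb R^T$ be a measurable function of $\mathbb S$ and the differences $G(x)-G(x')$, $x,x'\in\mathbb S$, with $\|v\|\ge1/T$. Then*
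$$\mathbb P\big(\exists z\in\mathbb S:\ |\langle G(z),v\rangle|\le\omega\big)\lesssim\omega\big(1+\mathbb E\|v\|^{-1}\big).$$

**Proof.** Fix a set $S$ of $i$ points. Since $\mathbf K\succeq(\lambda/i)\mathbf 1_S\mathbf 1_S^\top$, we may write
$$G(x)=G^\circ(x)+\sqrt{\lambda/i}\,\mathbf 1_S(x)Z,$$
with $Z\sim\mathcal N(0,\mathbf I_T)$ independent of $G^\circ$. Let $E_S$ be the event that $S$ consists of the $i$ best points of $f_s$. Given $G^\circ$, it has the form $\{\langle Z,a_s\rangle>\zeta\}$. For fixed $i$, the events $E_S$ partition the probability space. Take $u=\sqrt{2iL}$, so that $K^ie^{-u^2/2}\le1/T$.

For (a), let $i=1$. On $E_S$ we have $\gamma_s=\sqrt\lambda(\langle Z,a_s\rangle-\zeta)$. Apply (6) and sum over $S$. The second claim follows by integration.

For (b), let $i=m$. On $E_S$, the vector $v$ equals a function $v_S$ of $G^\circ$. Choose $e=\pm v_S/\|v_S\|$ with $\langle e,a_s\rangle\ge0$. Condition on $G^\circ$ and on the component of $Z$ orthogonal to $e$. In terms of $\xi=\langle Z,e\rangle$, the event $E_S$ is an upper half-line, possibly empty or all of $\mathbb R$. For $z\in S$, the event $|\langle G(z),v_S\rangle|\le\omega$ is an interval of length $2\omega\sqrt{m/\lambda}/\|v_S\|$. By (6), their intersection has unconditional probability at most
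$$2\omega\sqrt{m/\lambda}\,\big[(1+u)\,\mathbb E[\mathbf 1_{E_S}\|v\|^{-1}]+Te^{-u^2/2}\big].$$
Sum over $z\in S$ and over $S$. $\square$

**Lemma 3.** *There is an event $\mathcal E$ of probability $1-O(T^{-2})$ on which the following hold for all points $x$, steps $t$ and windows $I,I'$.*

- *(E1) $|f_t(x)|\le B$, $|w_t|\le B$ and $|f_I(x)-f_{I'}(x)|\le B\|a_I-a_{I'}\|$.*
- *(E2) The conclusion of Lemma 1 holds.*
- *(E3) If $K>m$, then $\|a_I-a_{I'}\|\le3\lambda^{-1/2}\max_{z\in\mathbb X_0}|f_I(z)-f_{I'}(z)|$.*
- *(E4) At most $m$ points have $\Delta_t\le h$.*

**Proof of Lemmas 1 and 3.** There are at most $2T$ windows, so (E1) follows from Gaussian tails and a union bound.

For (E2), condition on an objective bounded by $B$, and let $\tilde y_t=f_t(x_t)+w_t\mathbf 1\{|w_t|\le B\}$. Fix $I$, $x$ and a power of two $p\in[1/(2T),1]$. The variables
$$\mathbf 1\{p_t(x)\ge p\}\big(\tilde y_t\mathbf 1\{x_t=x\}/p_t(x)-f_t(x)\big)$$
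are martingale differences bounded by $3B/p$, with conditional variances at most $4B^2/p$. By the martingale Bernstein inequality (Freedman, 1975), their sum over $I$ exceeds $B\sqrt{8u|I|/p}+2Bu/p$ in absolute value with probability at most $2e^{-u}$. Take $u=4L$ and a union bound, and then use the value $p\in(p_I(x)/2,p_I(x)]$. On (E1), and if $|I|p_I(x)\ge1$, the estimation error is at most $32BL/\sqrt{|I|p_I(x)}=\rho_I(x)/2$.

For the last two claims we may assume $K>m=4L$. A vector with law $\mathcal N(0,\mathbf K)$ can be written as $f^\circ+\sqrt\lambda\,\xi$, where $\xi$ has i.i.d. standard normal entries and is independent of $f^\circ$. Given $f^\circ$, each coordinate lies in $[-\sqrt\lambda/3,\sqrt\lambda/3]$ with probability below $1/e$, independently. Apply this to $(f_I-f_{I'})/\|a_I-a_{I'}\|$ whenever $a_I\ne a_{I'}$. Then (E3) fails with probability at most $4T^2e^{-4L}$.

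For (E4), decompose $f_t$ in the same way. Condition on $f^\circ$, on the set of the $m$ best points, and on the values at all other points. Let $y$ be the largest of these other values. The $m$ best values are then independent, each conditioned to exceed $y$. Suppose all their thresholds $(y-f^\circ(x))/\sqrt\lambda$ are at most $\sqrt{6L}$. By (5), each value is at most $y+h$ with probability at most $(1+\sqrt{6L})h/\sqrt\lambda<1/e$, and (E4) fails at $t$ only if all of them are. A larger threshold requires $\max_x\xi(x)>\sqrt{6L}$, which has probability at most $T^{-3}$. So (E4) fails with probability at most $T(e^{-4L}+T^{-3})$. $\square$

## B Proof of Theorem 1

Write $J=J_c$ and $\Phi=\Phi_T(c)\ge1$. By Cauchy–Schwarz, $\mathbb E[R_T\mathbf 1_{\mathcal E^c}]\lesssim1$. Pathwise statements below refer to $\mathcal E$.

### B.1 Cells and the regret decomposition

For $j\ge0$, fix a partition of time into $J_j=J(\delta_j/B)$ intervals of diameter at most $\delta_j/B$, called *$j$-cells*. By (E1), averages over two windows in the same $j$-cell differ by at most $\delta_j$ at every point. By (E2), $\psi(\tau',t)\le\delta_j$ whenever $[\tau',t]$ lies in a $j$-cell.

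Within a $j$-cell, the level-$j$ trigger and the phase trigger therefore each fire at most once, and at most two surveys end. Consequently, **$\tau_j$ is reset at most three times per $j$-cell.**

Similarly, no phase ended by the trigger lies within a $0$-cell, so there are at most $J_0$ phases. Each survey lasts at most $4Kn_0$ steps. The surveys thus incur regret $\lesssim KJ_0=KJ(\eta_0)$.

Put $\Gamma_j=J_j+T^{1/3}(\delta_jJ_j)^{2/3}$. Then
$$\min\{T\delta_j^2,\Gamma_j\}\lesssim\Phi.\tag{7}$$
To see this, let $\eta=\delta_j/B$. If $J_j\ge T\eta^2$, then $T\eta^2\le\Phi$. Otherwise $J_j\le T^{1/3}(\eta J_j)^{2/3}\le\Phi$.

Call a step outside the surveys *explained* if $r_t\le100e_t(x_t)$ or $e_t(x_t)\ge\delta_0$, and *stale* otherwise. With $\Lambda=2B/\delta_0\lesssim1$, explained steps satisfy $r_t\le\Lambda e_t(x_t)$. Assign a stale step to the least $j\ge0$ with $r_t\ge50\delta_j$. Then
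$$e_t(x_t)<\delta_j,\qquad A_t\ge N_t>n_j,\qquad \max\{50\delta_j,\gamma_t\}\le r_t\le\Lambda\delta_j.\tag{8}$$
In particular, $j$ is a level.

### B.2 Explained steps

Let $\varphi(\theta,\gamma)=\theta^2/(\theta+\gamma)$, which increases in $\theta$. If $0<\Delta_t(x)\le\Lambda e_t(x)$, then $e_t(x)\ge\max\{\theta_t,\gamma_t/\Lambda\}$. By (4),
$$p_t(x)\Delta_t(x)\le\Lambda\theta_t^2/e_t(x)\lesssim\varphi(\theta_t,\gamma_t).$$
Since $|\mathbb A|\lesssim1$, the expected regret of explained steps is
$$\lesssim\ \mathbb E\sum_t\varphi\big(\sqrt{\beta/A_t},\gamma_t\big)+\sum_j\mathbb E\sum_t\mathbf 1\{t\text{ is in a marked window of length }n_j\}\,\varphi(\delta_j,\gamma_t),\tag{9}$$
where $t$ runs over steps outside the surveys. All sums in this subsection are deterministically $\lesssim T^2$, so $\mathcal E^c$ contributes $\lesssim1$.

**First term.** Let $\eta_*=\sup\{\eta\le1:J(\eta)\ge T\eta^2\}$. Then $\eta_*\ge T^{-1/2}$ and $T\eta_*^2\le\Phi$. If $\eta_*\ge1/2$, the theorem follows from $\mathbb ER_T\lesssim T$. Otherwise let $\eta=2\eta_*$. Partition time into at most $J(\eta)+2T\eta^2\le12\Phi$ intervals of diameter at most $\eta$ and length at most $\eta^{-2}$.

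Windows inside one such interval have radii at least $b\eta$, and their true averages differ by at most $B\eta$. By (E2), their confidence intervals intersect. Each trigger therefore fires at most once in the interval, and $O(L)$ blocks meet it.

Let $s$ be the first step of the interval. Replace $A_t$ by $A_t'=\min\{A_t,t-s+1\}$, which only increases $\varphi$. We have $\sqrt{\beta/A_t'}\ge2B\eta$ and $\gamma_t\ge\gamma_s-2B\eta$. The interval thus contributes at most
$$\frac{2\beta}{\eta+\gamma_s}\sum_t\frac1{A_t'}\lesssim\frac1{\eta+\gamma_s}.$$
By Lemma 2(a), the first term of (9) is $\lesssim\Phi$.

**Second term.** By Lemma 2(a), level $j$ contributes $\lesssim T\delta_j^2$. For a second bound, take a $j$-cell of length $M$ with first step $s$. In this cell $\delta_j+\gamma_s\le3(\delta_j+\gamma_t)$. Its contribution is therefore at most $3\beta/(\delta_j+\gamma_s)$ times one plus the number of marked windows of length $n_j$ that begin in it.

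Each $U_I$ is independent of $f$ and of the history before $I$. In expectation we may therefore replace each mark by its probability $\min\{1,8L(n_j/A_t^j)^{2/3}\}$. As $\tau_j$ is reset at most three times, these probabilities sum to $\lesssim1+(M/n_j)^{1/3}$. By Lemma 2(a) and concavity, all cells together contribute
$$\lesssim J_j+J_j^{2/3}(T/n_j)^{1/3}\lesssim\Gamma_j.$$
By (7), and since there are $O(L)$ levels, the second term of (9) is $\lesssim\Phi$.

### B.3 What a silent trigger certifies

Fix a level $j$, and write $\delta=\delta_j$ and $n=n_j$. For a step $t$ outside the surveys, let $P=[\tau_j,t-1]$, with $\tau_j$ as at step $t$. Suppose that $P$ is nonempty. Then $\psi(\tau_j,t-1)\le\delta$ and $\psi(\tau_{\rm ph},t-1)\le\delta_0$. Moreover, a block starts at $\tau_j$, and $\mathbb A$ is constant on $P\cup\{t\}$.

Call a window $I\subset P$ *audited* if $|I|\ge n/8$ and $N_{t'}\le8|I|$ for all $t'\in I$. The following windows are audited whenever they lie in $P$:

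- (W1) a marked window of length $n$;
- (W2) for a power of two $\ell\ge n$, the first window of length $\ell$ that begins at or after the start of a block in $P$;
- (W3) for $t'\in P\cup\{t\}$ with $A_{t'}\ge n$, a longest window in the part of its block that precedes $t'$.

**Lemma 4.** *Suppose that $s$ belongs to an audited window $I_0$ contained in a $j$-cell. On $\mathcal E$:*

*(a) Every audited $I$ satisfies $|f_I(x)-f_s(x)|\le4\delta+\Delta_s(x)/4$ for all $x\in\mathbb X$. If $K>m$, it also satisfies $B\|a_I-a_s\|\le h/100$.*

*(b) If $t'\in P\cup\{t\}$, $A_{t'}\ge n$, $x\in\mathbb A$ and $\hat\Delta_{t'}(x)<\delta$, then $\Delta_s(x)\le14\delta$.*

**Proof.** For audited $I$ and $x\in\mathbb A$, (4) and $16mb^2/\beta\le10^{-4}$ give
$$\rho_I(x)\le\tfrac1{100}\max\big\{\delta,\ \max_{t'\in I}\hat\Delta_{t'}(x)\big\}\le\delta_0/100.\tag{10}$$
In particular $|I|p_I(x)\ge1$.

(a) For $x\in\mathbb A$, the intervals $C_I(x)$ with $I\subset P$ are pairwise within distance $\delta$. Hence some number $\mu(x)$ is within $\delta/2$ of all of them. Let $\Delta_\mu(x)=\max_{\mathbb A}\mu-\mu(x)$. Then $\hat\Delta_{t'}(x)\le\Delta_\mu(x)+\delta$ on $P$. By (10), every audited $I$ satisfies
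$$|f_I(x)-\mu(x)|\le\delta+\Delta_\mu(x)/50 .$$
Applying this to $I_0$ gives $|f_s(x)-\mu(x)|\le2\delta+\Delta_\mu(x)/50$. Comparing $x$ with a maximizer of $\mu$ then yields $\Delta_\mu(x)\le2\Delta_s(x)+8\delta$. Thus
$$|f_I(x)-f_s(x)|\le3\delta+\Delta_\mu(x)/25\le4\delta+\Delta_s(x)/4\qquad(x\in\mathbb A).$$

If $K=m$, this proves (a). Otherwise, note that $\rho_{I^\circ}(x)\le\delta_0/100$ for all $x$. The silent phase trigger and (10) give $|f_I(z)-f_{I^\circ}(z)|\le2\delta_0$ for $z\in\mathbb X_0$ and audited $I$. By (E3), $\|a_I-a_{I^\circ}\|\le6\delta_0/\sqrt\lambda$. Using this also for $I_0$,
$$\|a_s-a_{I^\circ}\|\le7\delta_0/\sqrt\lambda,\qquad B\|a_I-a_s\|\le13B\delta_0/\sqrt\lambda=h/100.$$
The survey estimates are therefore within $h/100$ of $f_s$. If $x\notin\mathbb A$, then $x$ and the $m$ points selected by the survey all have gap at most $\Delta_s(x)+h/50$. By (E4), $\Delta_s(x)>h/2$. Hence $x_s^*\in\mathbb A$, and $|f_I(x)-f_s(x)|\le h/100\le\Delta_s(x)/4$ for $x\notin\mathbb A$.

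(b) Take $I$ from (W3), and let $f^+=\underline f_{t'}(z_{t'})$. Within a block $\hat\Delta$ is nondecreasing, so (10) gives $2\rho_I(y)\le\max\{\delta,\hat\Delta_{t'}(y)\}/50$ for $y\in\mathbb A$. Both $\underline f_{t'}(y)$ and $\overline f_{t'}(y)$ lie in $C_I(y)$, and $\underline f_{t'}(y)\le f^+-\hat\Delta_{t'}(y)$. Hence $f_I(y)\le f^++\delta/50$ for all $y\in\mathbb A$.

Since $\hat\Delta_{t'}(x)<\delta\le\delta_0$, we have $\overline f_{t'}(x)>f^+-\delta$, and so $f_I(x)\ge f^+-\delta-\delta/50$. Together with (a),
$$\tfrac34\Delta_s(x)-8\delta\le f_I(x_s^*)-f_I(x)\le2\delta.\qquad\square$$

### B.4 Stale steps

By (8) and Lemma 2(a), each step contributes $\lesssim\delta_j^2$ to the expected stale regret of level $j$. In view of (7), the next lemma completes the proof of Theorem 1.

**Lemma 5.** *The stale steps of level $j$ have expected regret $\lesssim\Gamma_j$ on $\mathcal E$.*

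**Proof.** We keep the notation of Section B.3, and "cell" means $j$-cell.

**Step 1: Classification.** For a stale step $t$ of level $j$, let $\alpha_t$ be the number of steps of $P$ in the cell of $t$. Each cell has at most $16n$ steps with $\alpha_t<4n$. If one of them is stale, then $\gamma\le(\Lambda+2)\delta$ at the first step of the cell. These steps therefore have expected regret $\lesssim J_jn\delta^2\lesssim J_j$.

Assign every other stale step a type $(\ell,H)$, consisting of the powers of two with
$$4\ell\le\alpha_t<8\ell,\qquad4H\le|P|<8H.$$
Then $n\le\ell\le H\le T$. There are $O(L^2)$ types, so we fix one.

Split time into consecutive intervals of length $H$. Fix one of them, $Q$, and let $Q^-$ be its predecessor; the first interval contains no step of this type. Let $\nu_Q$ be the number of cells that begin in $Q^-\cup Q$, so that $\sum_Q\nu_Q\le2J_j$. Let $X_Q$ count the stale steps of this level and type in $Q$.

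For such a step, $\tau_j\le\min Q-3H$, and all level-$j$ ages in $P$ are at most $8H$. Hence a window $I\subset P$ of length $n$ is marked whenever
$$U_I\le\pi_0:=\min\{1,\,2L(n/H)^{2/3}\}.$$

**Step 2: A reference step independent of $f$.** Suppose that at least half of the $H/n$ windows of length $n$ in $Q^-$ are not contained in a cell. Then $\nu_Q\ge H/(2n)$, and the expected stale regret in $Q$ is $\lesssim H\delta^2\lesssim\nu_Q$. All such $Q$ together contribute $\lesssim J_j$.

Otherwise, let $I_0$ be the first window of length $n$ in $Q^-$ that is contained in a cell and has $U_{I_0}\le\pi_0$. It fails to exist with probability at most $(1-\pi_0)^{H/(2n)}\le1/T$, which contributes $\lesssim1$ to the regret over all $Q$.

Condition on the variables $U_I$ with $I\subset Q^-$, and suppose that $I_0$ exists. Its first step $s$ is now fixed, and the law of $G$ is unchanged. By (W1), Lemma 4 applies with this $s$ at every step counted by $X_Q$.

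**Step 3: Good and bad windows.** Let $\mathbb S$ be the set of the $m$ best points of $f_s$. By (E4), it contains every point with $\Delta_s\le h$. For a window $I$, define
$$\Psi(I)=\max_{x\in\mathbb S}\Big\{\big|\langle G(x)-G(x_s^*),a_I-a_s\rangle\big|-\tfrac14\Delta_s(x)\Big\}.$$
If $K>m$, replace this by its maximum with $B\|a_I-a_s\|-h/4$. Put $\Theta=\delta+\min\{\gamma_s,h\}/8$. Call $I$ *good* if $\Psi(I)\le8\delta$, and *bad* if $\Psi(I)\ge8\delta+\Theta$.

These notions depend only on $\mathbb S$ and on the differences of $G$ within $\mathbb S$. By Lemma 4(a), audited windows are good. By (E1),
$$|\Psi(I)-\Psi(I')|\le2B\|a_I-a_{I'}\|.\tag{11}$$

Let $t$ be counted by $X_Q$. We claim that every window in its cell is bad. By (8) and Lemma 4(b), $\Delta_s(x_t)\le14\delta$, so $x_t\in\mathbb S$. Suppose first that $x_t^*\in\mathbb S$. Since $x_t\ne x_t^*$, we have $\Delta_s(x_t)+\Delta_s(x_t^*)\ge\gamma_s$, and
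$$50\delta\le r_t\le2\Psi(\{t\})-\tfrac34\big(\Delta_s(x_t)+\Delta_s(x_t^*)\big)+2\Delta_s(x_t)\le2\Psi(\{t\})-\tfrac34\gamma_s+28\delta.$$
If instead $x_t^*\notin\mathbb S$, then $K>m$ and $h<\Delta_s(x_t^*)\le2B\|a_t-a_s\|$, so $\Psi(\{t\})\ge h/4$. In both cases $\Psi(\{t\})\ge10\delta+\Theta$, and (11) proves the claim.

In particular, $t$ and the good window $I_0$ lie in different cells, so $\nu_Q\ge1$. At most $2\nu_Q$ cells meet $Q$, and each has at most $32\ell$ steps with $\alpha_t<8\ell$. Hence
$$X_Q\le64\,\ell\,\nu_Q.\tag{12}$$

**Step 4: One invisible change explains all stale steps in $Q$.** Consider windows of length $\ell$. Let $W$ be the earliest one beginning at or after $\min Q-2H$ such that $W$ and its successor $W^+$ are both bad. Let $W'$ be the last good one before $W$. Put $v=a_W-a_{W'}$ if these windows exist and $\|a_W-a_{W'}\|\ge\Theta/(2B)$, and put $v=a_s$ otherwise. Define
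$$\mathcal D=\big\{\exists z\in\mathbb S:\ |\langle G(z),v\rangle|\le4b\sqrt{2m/\ell}\big\}.$$
The vector $v$ is admissible in Lemma 2(b), because $\|v\|\ge\Theta/(2B)\ge1/T$. Both parts of Lemma 2 give
$$\mathbb P(\mathcal D)\lesssim\ell^{-1/2}\big(1+\mathbb E\,\Theta^{-1}\big)\lesssim\ell^{-1/2}.\tag{13}$$

We show that $X_Q>0$ implies $\mathcal D$. Let $t$ be counted by $X_Q$. The last two windows of length $\ell$ that end before $t$ lie in its cell and begin at or after $\min Q-2H$. They are bad, so $W$ exists and $W,W^+\subset P$. The first window of length $\ell$ in $P$ precedes $W$ and is good by (W2). Thus $W'$ exists and lies in $P$. By (11), $v=a_W-a_{W'}$.

No window of length $\ell$ after $W'$, up to and including $W^+$, is good. By (W2), no block can then start in $(\min W',\min W^+]$. The block of $t'=\min W^+$ therefore contains both $W'$ and $W$.

The leader $z=z_{t'}$ has $\hat\Delta=0$ at all steps of this block up to $t'$, so it was queried with probability at least $1/(2m)$ at each of them. The intervals $C_W(z)$ and $C_{W'}(z)$ thus have radii at most $b\sqrt{2m/\ell}$. They intersect, because the block trigger has not fired. Finally, $z\in\mathbb S$ by Lemma 4(b). This gives $\mathcal D$.

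**Step 5: Counting.** List the bad windows of length $n$ in $Q$ in temporal order. Let $Y$ be the number that precede the first one with $U_I\le\pi_0$, or the length of the list if there is no such window. Given $G$, we have $\mathbb E[1+Y]\le1/\pi_0\le(H/n)^{2/3}$.

Let $t$ be counted by $X_Q$ and not among the first $n$ steps of $Q$. The last window of length $n$ that ends before $t$ lies in its cell and is on the list. By (W1), neither this window nor any earlier one on the list has $U_I\le\pi_0$. Hence $X_Q\le n(1+Y)$. Since $\mathcal D$ is determined by $G$, (12) and (13) yield
$$\mathbb E[X_Q\mathbf 1_{\mathcal E}]\lesssim\ell^{-1/2}\min\{\ell\nu_Q,\ n^{1/3}H^{2/3}\}\le\sqrt{\nu_Q}\;n^{1/6}H^{1/3}.$$
The $\nu_Q$ are integers with sum at most $2J_j$, and there are at most $2T/H$ intervals $Q$. Therefore
$$\sum_Q\sqrt{\nu_Q}\le2\min\big\{J_j,\sqrt{J_jT/H}\big\}\le2J_j^{2/3}(T/H)^{1/3}.$$
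Each counted step has regret at most $\Lambda\delta$, and $n^{1/6}\lesssim\delta^{-1/3}$. The total is $\lesssim T^{1/3}(\delta J_j)^{2/3}$. $\square$

## C Proofs of Theorem 2, Proposition 1 and the Corollaries

**Lemma 6.** *Let $v_t$ be the conditional variance of $f_t(x)$ given noisy observations at the same point $x$ at steps $1,\dots,t-1$. Every algorithm, even one that knows $c$, has $\mathbb Er_t\ge\frac12\sqrt{\lambda/\pi}\,v_t$.*

**Proof.** Let $\zeta_s\sim\mathcal N(0,\mathbf K)$ be independent, and realize the noise as $w_s=\sigma\zeta_s(x_s)$. Reveal the whole vector $f_s+\sigma\zeta_s$ after step $s$. By separability, the conditional mean of $f_t$ given the earlier vectors has law $\mathcal N(0,(1-v_t)\mathbf K)$. With $M=\mathbb E\max_xf_1(x)$, it follows that $\mathbb Ef_t(x_t)\le M\sqrt{1-v_t}$ and $\mathbb Er_t\ge Mv_t/2$. Considering any two points gives $M\ge\sqrt{\lambda/\pi}$. $\square$

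We use objectives of the form
$$f_t=\sqrt{1-\alpha^2}\,g_0+\alpha\,g_{i(t)},\tag{14}$$
where the $g_i$ are i.i.d. $\mathcal N(0,\mathbf K)$ and $i(t)\ge1$ numbers consecutive segments of time. Different segments are at distance $\sqrt2\alpha$. Conditioning also on $g_0$ shows that, at the $r$-th step of a segment,
$$v_t\ge\big(\alpha^{-2}+(r-1)\sigma^{-2}\big)^{-1}.\tag{15}$$

### C.1 Proof of Theorem 2

Here $\kappa$ denotes positive constants that depend only on $k$ and $\sigma$. Choose $\eta$ attaining at least half of the supremum in (2). Put
$$J=J_c(\eta),\qquad N=\lfloor T/J\rfloor,\qquad\alpha=\eta/2,\qquad\chi=N\alpha^2.$$
Divide the first $JN$ steps into $J$ stretches of length $N$. Use (14) with a new segment at the start of each stretch and at most one further change inside it. The last segment extends to $T$. Any such kernel $c'$ has $J_{c'}\le2J$ everywhere and $J_{c'}=1$ on $[\eta,\infty)$, so $J_{c'}\le2J_c$. It suffices to show that each stretch costs at least $\kappa\min\{\chi,\chi^{1/3}\}$.

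Let $\chi_0$ be a large constant depending on $\sigma$. If $\chi\le\chi_0$, make no further changes. Lemma 6 and (15) give regret at least $\kappa\chi$ per stretch.

If $\chi>\chi_0$, let $\ell=\lceil\chi^{2/3}/\alpha^2\rceil$. Each stretch contains $D=\lfloor N/\ell\rfloor\ge\chi^{1/3}/4$ disjoint slots of length $\ell$. Independently for each stretch, make no further change with probability $1/2$. Otherwise, replace its perturbation $g$ by a fresh $g'$ at the start of a uniformly chosen slot. A lower bound on average over these choices implies the same bound for some fixed kernel.

Label the points $1,\dots,K$, and consider one stretch. Let $u=\sqrt{1-\alpha^2}g_0+\alpha g$ and $u'=u+\alpha(g'-g)$. Nondegenerate Gaussian densities are bounded below on compact sets. Hence, with probability at least $\kappa\alpha$,
$$\|g\|_\infty\le1,\qquad u(1)-u(2)\in[\alpha,2\alpha],\qquad u(x)\le u(2)\ \text{ for }x\ge3.\tag{16}$$
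Condition on such $g_0,g$ and on the history before the stretch. Let $X$ be the expected number of queries away from point 1 when $u$ persists. If $X\ge D/\alpha^2$, the conditional regret is at least $D/(2\alpha)\ge\kappa\chi^{1/3}/\alpha$.

Otherwise, at least half of the slots have at most $2/\alpha^2$ such queries in expectation. Fix one of them. With probability at least $\kappa/(\alpha\sqrt\ell)$, the new perturbation satisfies
$$|g'(1)-g(1)|\le\frac1{\alpha\sqrt\ell},\qquad g'(2)-g(2)\in[4,5],\qquad\|g'-g\|_\infty\le5.\tag{17}$$
Point 1 then has regret at least $\alpha$ under $u'$. For such $g'$, let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the history up to the end of the slot, without and with the change. The chain rule gives
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le\frac{\ell\cdot\ell^{-1}+25\alpha^2\cdot2\alpha^{-2}}{2\sigma^2}\le\frac{26}{\sigma^2}.$$
Let $F$ be the event that point 1 receives more than half of the queries in the slot. By Markov's inequality, $\mathbb P_0(F^c)\le4/(\alpha^2\ell)\le4\chi^{-2/3}$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that
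$$\mathbb P_0(F^c)+\mathbb P_1(F)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_0,\mathbb P_1)}.$$
So $\mathbb P_1(F)\ge\kappa$ once $\chi_0$ is large. The conditional regret is at least $\kappa\,\alpha\ell/(\alpha\sqrt\ell)\ge\kappa\chi^{1/3}/\alpha$.

In both cases, multiplying by the probability of (16) gives $\kappa\chi^{1/3}$. $\square$

### C.2 Proof of Proposition 1

Repeat the construction with $\alpha=1/2$ and $J=\lfloor V/2\rfloor$, so that $V_1\le V$. For bounded $N$, use Lemma 6 with zero offsets.

Otherwise take $\ell=\lceil\sqrt N\rceil$. Set $o_t=u(1)-u'(1)$ from the further change to the end of its stretch, and $o_t=0$ elsewhere. Weaken the first condition of (17) to $|g'(1)-g(1)|\le1$, so that (17) has constant probability. The observed mean is now unchanged at point 1 and changes by at most $6\alpha$ elsewhere. The divergence is thus at most $36/\sigma^2$, while $\mathbb P_0(F^c)\le16/\ell$. The two cases above cost $\kappa D$ and $\kappa\ell$ per stretch, and both are at least $\kappa\sqrt N$. Summing over the stretches gives $\kappa\sqrt{VT}$. $\square$

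### C.3 Proof of Corollary 1

Build intervals of diameter at most $\eta$ greedily from the left. Each but the last contains a step at distance more than $\eta$ from the first step of its successor. Hence $J_c(\eta)\le1+V_q(c)\eta^{-q}$. Insert this into (2) and split at $\eta=(V_q(c)/T)^{1/(q+2)}$. For $q\ge1$, Theorem 1 gives
$$\mathbb ER_T\lesssim K\big(1+V_q(c)\big)+T^{1/3}+V_q(c)^{2/(q+2)}T^{q/(q+2)}.\tag{18}$$
Together with $V\ge1$ and $\mathbb ER_T\lesssim T$, this proves (3).

For the lower bound we use two fixed kernels, which the algorithm may know. First take (14) with $\alpha=\frac12(V/T)^{1/(q+2)}$ and segments of length $\lceil\alpha^{-2}\rceil$. Then $V_q\le T\alpha^2(\sqrt2\alpha)^q\le V$. Lemma 6 and (15) give regret at least a constant times $T\alpha^2$, which is of order $V^{2/(q+2)}T^{q/(q+2)}$.

Next let $\mathbf K=\mathbf I$. Take $\alpha=1$ and $S=\min\{T,1+\lfloor2^{-q/2}V\rfloor\}$ segments, each of length at least $\lfloor T/S\rfloor$. Again $V_q\le V$. Within a segment, list the points in order of their first query, followed by the unqueried points in a fixed order. The values along this list are i.i.d., so the position of the maximum is uniform. During the first $\lfloor K/2\rfloor$ steps of a segment we therefore have $\mathbb P(x_t\ne x_t^*)\ge1/2$. By Lemma 2(a), each such step has expected regret at least $1/(16(2+\sqrt{2L}))$. The number of these steps is at least a constant times $\min\{T,KV\}$. The larger of the two lower bounds matches (3). $\square$

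### C.4 Proof of Corollary 2

In model (1),
$$d(s,t)^2=2\Big(1-\prod_{s<i\le t}\sqrt{1-\varepsilon_i}\Big)\le2\sum_{s<i\le t}\varepsilon_i.$$
Hence $V_2(c)\le2T\bar\varepsilon$, and (18) gives the upper bound.

For a constant rate, $v_1=1$ and $v_{t+1}=(1-\varepsilon)v_t\sigma^2/(v_t+\sigma^2)+\varepsilon$. This map is nondecreasing, so $v_t$ never falls below its fixed point $v\in[0,1]$. The fixed point satisfies
$$v^2=\varepsilon\big(v+\sigma^2(1-v)\big)\ge\varepsilon\min\{1,\sigma^2\}.$$
Lemma 6 gives the lower bound. $\square$
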